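# An Exact Test on Monotone Interconnection Bounds for Fixed-Time Input-to-State Stability of Singularly Perturbed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider singularly perturbed systems whose reduced and boundary-layer dynamics have fixed-time input-to-state stability (FxT ISS) Lyapunov functions, and whose interconnection terms obey given monotone bounds in these functions. We give an integral test on the bounds that holds if and only if every such system is FxT ISS under sufficient time-scale separation. When the test holds, one FxT ISS estimate serves all small values of the perturbation parameter, even if the input enters the fast dynamics. Its time bound can be taken arbitrarily close to the true settling time of the reduced system. For the quadratic-type bounds of Tang, Krstić and Poveda, the sharp coupling threshold is exactly twice the known one. For sums of powers, the test reduces to linear inequalities between exponents. We illustrate the results with a system that has no locally Lipschitz fixed-time Lyapunov function of power type, and with feedback optimization of disturbed plants.

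## I. Introduction

Controllers are often designed on a model from which actuators, sensors and inner loops have been removed because they are fast. Singular perturbation theory explains when the guarantees of this reduced model carry over to the full system [1].

A standard tool for this purpose is the composite Lyapunov method [2]. It adds Lyapunov functions of the reduced and boundary-layer systems and dominates the cross terms by quadratic-type bounds. Without conditions on the cross terms, one generally obtains only semiglobal practical estimates [3].

Such estimates do not suffice for fixed-time stability [4], which asks for exact convergence within a time independent of the initial state. The same is true of its robust version, FxT ISS [5]. We study this property for

$$\dot x=f(x,z,u),\qquad \varepsilon\dot z=g(x,z,u),\tag{1}$$

where $\varepsilon>0$ is small and $u$ is an input. Tang, Krstić and Poveda [6, Thm. 1] proved that (1) is FxT ISS for each small $\varepsilon$ if both subsystems have FxT ISS Lyapunov functions and the cross terms satisfy quadratic-type bounds. They require a coupling constant $\nu_1$ to be less than half of a decay constant $\underline k$. Their gain estimate deteriorates as $\varepsilon\to0$ when $u$ enters the fast dynamics.

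The same authors later proved a Lyapunov small-gain theorem for FxT ISS, for gains majorized by sums of powers or their inverses [7]. It builds on the finite-time theorem of [8], and it leaves open how the settling-time estimate depends on those of the subsystems [7, Rem. 2]. Trajectory-based small-gain conditions appear in [9], and homogeneous systems with parasitic dynamics are treated in [10]. These works give sufficient conditions.

In this paper we keep the subsystem dissipation inequalities of [6] and allow arbitrary continuous, nonnegative, monotone bounds on the cross terms. In this setting we prove the following.

1. An integral test on the bounds implies FxT ISS uniformly in small $\varepsilon$, with any time bound exceeding the settling time of the reduced system (Theorem 1).
2. If the test fails, some system obeying the same bounds is not FxT ISS for any $\varepsilon\in(0,1]$ (Theorem 2). The test is therefore exact for the class defined by the bounds, although an individual member may be stable when it fails.
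3. For the bounds of [6], the test reads $\nu_1<\underline k$ (Corollary 1). For sums of powers it becomes a weighted-degree condition (Corollary 2).

Several ingredients have precedents. Invariant rectangles underlie the max-type construction of [11], and nullclines of a planar comparison system are used in [12]. Necessity over a class defined by dissipation inequalities is the viewpoint of [13]. Small-gain arguments are applied to singular perturbations in [14]. Integrals of reciprocal decay rates, and the link between Lyapunov functions and regularity of settling times, are classical [15], [16].

Section II collects preliminaries. Section III contains the main results and an example. Section IV treats feedback optimization, and Section V concludes. The lemmas are proved in the Appendix.

## II. Preliminaries

### A. Notation

We write $[a]_+=\max\{a,0\}$, $\lceil a\rfloor^q=|a|^q\operatorname{sgn}(a)$, and $|u|_\infty$ for the essential supremum of $|u|$. The classes $\mathcal K$ and $\mathcal K_\infty$ are the usual ones. A continuous $\beta:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ belongs to $\mathcal{GKL}$ if $\beta(\cdot,0)\in\mathcal K$ and each $\beta(c,\cdot)$ is nonincreasing and vanishes on some interval $[S(c),\infty)$. We call $S$ a settling time function of $\beta$. Throughout,

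$$A(v)=k_1v^{a_1}+k_2v^{a_2},\qquad B(w)=\kappa_1w^{b_1}+\kappa_2w^{b_2},\qquad T_B(w)=\int_0^w\frac{da}{B(a)},$$

where $k_i,\kappa_i>0$, $a_1,b_1\in(0,1)$ and $a_2,b_2>1$. Thus $T_B(\infty)<\infty$. We put $\underline k=\min_ik_i$ and $\underline\kappa=\min_i\kappa_i$.

### B. Auxiliary Results

The first lemma bounds a convergence time by counting separately the time spent below and above a curve.

**Lemma 1.** Let $\ell:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ be nondecreasing and right-continuous. Let $D:\mathbb R_{\ge0}^2\to\mathbb R$ be continuous and nonincreasing in its second argument, and put $d(a)=D(a,\ell(a))$. Let $\mu>0$, and let $v,w\ge0$ be locally Lipschitz on $[0,t^*)$ and satisfy, almost everywhere,

$$\dot v\le-D(v,w),\qquad w>\ell(v)\ \Rightarrow\ \dot w\le-B(w)/\mu.\tag{2}$$

(a) If $d(a)>0$, then $(v,w)$ cannot leave $[0,a]\times[0,\ell(a)]$.

(b) Suppose that $t^*=\infty$, that $v\le\bar v$ and $w\le\bar w$ at all times, and that $d>0$ on $[\eta,\bar v]$, where $0<\eta\le\bar v$. Then $(v,w)\in[0,\eta]\times[0,\ell(\eta)]$ for all

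$$t\ge\int_\eta^{\bar v}\frac{da}{d(a)}+\mu T_B(\bar w).\qquad\square$$

### C. Fixed-Time Input-to-State Stability

Consider $\dot s=F(s,u)$ with $F$ continuous, $F(0,0)=0$, and $u$ measurable and essentially bounded. Solutions need not be unique. The next definition is that of [5], [6], with the time bound made explicit.

**Definition 1.** The system is *FxT ISS with time $T$* if every maximal solution exists on $[0,\infty)$ and satisfies

$$|s(t)|\le\beta(|s(0)|,t)+\varrho(|u|_\infty),$$

where $\varrho\in\mathcal K$, and $\beta\in\mathcal{GKL}$ has a continuous settling time function $S\le T$ with $S(0)=0$. It is *FxT ISS* if this holds for some $T$. A family of systems has the property *uniformly* if the same $\beta$ and $\varrho$ serve all members. The *settling time* of a system is the least $T$ such that all solutions with $u=0$ vanish on $[T,\infty)$. $\square$

**Lemma 2.** Consider a family of systems whose maximal solutions exist on $[0,\infty)$. Let $\Delta(c,r,t)$ be the supremum of $|s(t')|$ over all members, all $t'\ge t$, and all solutions with $|s(0)|\le c$ and $|u|_\infty\le r$. Let $T_0>0$, and suppose that:

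(i) $\Delta(r,r,0)$ is finite for all $r$ and tends to $0$ as $r\to0$;

(ii) $\Delta(\infty,r,T_0)$ is finite for all $r$ and tends to $0$ as $r\to0$;

(iii) for each $t>0$ there is $c>0$ such that $\Delta(c,r,t)\to0$ as $r\to0$.

Then the family is uniformly FxT ISS with time $T$, for every $T>T_0$. $\square$

## III. Main Results

We consider (1) with $s=(x,z)\in\mathbb R^n\times\mathbb R^m$, with $f$ and $g$ continuous, and with the equilibrium translated to the origin.

### A. Assumptions

**Assumption 1.** There is a continuous map $h$ with $h(0)=0$ such that $g(x,z,0)=0$ exactly when $z=h(x)$. $\square$

The *reduced system* is $\dot x=f(x,h(x),u)$.

**Assumption 2.** There are $\rho_R\in\mathcal K_\infty$ and a positive definite, radially unbounded $\mathcal C^1$ function $V(x)$ with

$$\frac{\partial V}{\partial x}f(x,h(x),u)\le-A(V(x))+\rho_R(|u|).\qquad\square$$

**Assumption 3.** There are $\rho_B\in\mathcal K_\infty$ and a $\mathcal C^1$ function $W(x,z)\ge0$, vanishing exactly when $z=h(x)$, such that $V+W$ is radially unbounded and

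$$\frac{\partial W}{\partial z}g(x,z,u)\le-B(W(x,z))+\rho_B(|u|).\qquad\square$$

Assumptions 1–3 of [6] imply these after the substitution $y=z-h(x)$. We do not need $h$ to be differentiable, or $W$ to be bounded in terms of $|y|$ uniformly in $x$. In our coordinates, the interconnection terms of [6] are

$$I_1=\frac{\partial V}{\partial x}\big(f(x,z,u)-f(x,h(x),u)\big),\qquad I_2=\frac{\partial W}{\partial x}f(x,z,u).$$

**Assumption 4.** For $i=1,2$ and all $(x,z,u)$,

$$I_i\le\phi_i(V(x),W(x,z),|u|).\tag{3}$$

Here $\phi_1(v,w,r)$ and $\phi_2(v,w,r)$ are *monotone bounds*: they are continuous and nonnegative, $\phi_1$ is nondecreasing in $w$ and $r$, and $\phi_2$ is nondecreasing in $v$ and $r$. $\square$

We write $T_\varepsilon$ for the settling time of (1) and $T_R$ for that of the reduced system. Assumption 2 gives $T_R\le\int_0^\infty dv/A(v)<\infty$.

### B. Analysis

For $\mu\ge0$, define the *lag* and, where the lag is finite, the *net decay rate*:

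$$\ell_\mu(v,r)=\sup\{w\ge0:\ B(w)\le\rho_B(r)+\mu\phi_2(v,w,r)\},\tag{4}$$

$$d_\mu(v,r)=A(v)-\rho_R(r)-\phi_1(v,\ell_\mu(v,r),r).\tag{5}$$

The last term of (5) is omitted when $\ell_\mu(v,r)=0$, since $I_1=0$ wherever $W=0$. The lag is the highest level of $W$ that the slow motion and the input can sustain when $\varepsilon=\mu$. The net decay rate is what then remains of the dissipation of $V$.

**Definition 2.** The data $(A,B,\rho_R,\rho_B,\phi_1,\phi_2)$ *pass the test* if, for some $\mu>0$:

- **(T1)** $\ell_\mu(v,r)<\infty$ for all $v,r\ge0$;
- **(T2)** on some interval $(0,\delta]$, the function $d_\mu(\cdot,0)$ is positive and its reciprocal is integrable;
- **(T3)** for each $r\ge0$ there is an interval $[R,\infty)$ on which $d_\mu(\cdot,r)$ is positive and its reciprocal is integrable. $\square$

The lag is nondecreasing in $(\mu,v,r)$, and $d_\mu$ is nonincreasing in $(\mu,r)$. Hence each condition persists when $\mu$ decreases.

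Suppose (T1) holds at $\mu_0$, and restrict to $\mu\le\mu_0$. The sets in (4) are then locally bounded and have closed graph. So the supremum is attained, and the lag is upper semicontinuous in $(\mu,v,r)$. Being monotone, it is continuous from above in these variables. Moreover,

$$\ell_\mu(v,r)\ge B^{-1}(\rho_B(r)),\qquad\lim_{(\mu,r)\to0}\ell_\mu(v,r)=0.\tag{6}$$

We can now state the first main result.

**Theorem 1.** Let Assumptions 1–4 hold with data that pass the test. For every $T>T_R$ there is $\varepsilon^*>0$ such that the systems (1) with $\varepsilon\in(0,\varepsilon^*]$ are uniformly FxT ISS with time $T$. This holds in the coordinates $(x,z)$ and in the coordinates $(x,z-h(x))$.

If, in addition, the unforced reduced system has unique solutions in forward time, then $T_\varepsilon\to T_R$ as $\varepsilon\to0$. $\square$

*Proof.* Let the test hold at $\mu_0$. Along solutions, write $v=V(x)$ and $w=W(x,z)$.

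*Step 1: Comparison inequalities.* We may assume $\phi_1(v,0,r)=0$. To see this, let $\bar I(v,w,r)$ be the maximum of $|I_1|$ on the compact set $\{V\le v,\ W\le w,\ |u|\le r\}$. It is nondecreasing in each argument and tends to $0$ as $w\to0$. The average

$$\bar\phi(v,w,r)=\int_{[1,2]^3}\bar I(v+p_1,\,p_2w,\,r+p_3)\,dp$$

is continuous, nondecreasing, at least $\bar I$, and zero at $w=0$. Replacing $\phi_1$ by $\min\{\phi_1,\bar\phi\}$ preserves Assumption 4 and does not decrease $d_\mu$.

Put $D(v,w,r)=A(v)-\rho_R(r)-\phi_1(v,w,r)$. Now $d_\mu(v,r)=D(v,\ell_\mu(v,r),r)$ in all cases. Hence $d_\mu$ is lower semicontinuous, and $d_\mu(v,r)\uparrow d_\mu(v,0)$ as $r\downarrow0$.

Say that $u$ has *level* $r$ if $2\rho_B(|u|_\infty)\le\rho_B(r)$. This implies $|u|_\infty\le r$. Take such an input, $\mu\in(0,\mu_0]$, and $\varepsilon\le\mu/2$. Then $\dot v\le-D(v,w,r)$. If $w>\ell_\mu(v,r)$, then (4) gives

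$$\varepsilon\dot w\le-B(w)+\tfrac12\big(\rho_B(r)+\mu\phi_2(v,w,r)\big)\le-\tfrac12B(w).$$

Thus (2) holds with $\ell_\mu(\cdot,r)$ and $D(\cdot,\cdot,r)$.

*Step 2: Choice of $\varepsilon^*$.* Put $\tau=(T-T_R)/6$. Choose $0<\delta<R$ such that $d_{\mu_0}(\cdot,0)>0$ on $(0,\delta]$, $d_{\mu_0}(\cdot,1)>0$ on $[R,\infty)$, and

$$\int_0^\delta\frac{dv}{d_{\mu_0}(v,0)}\le\tau,\qquad\int_R^\infty\frac{dv}{d_{\mu_0}(v,1)}\le\tau.$$

We use the following compactness property. Take a sequence of solutions on a fixed compact time interval, with arbitrary values of $\varepsilon$. Suppose that $v$ is uniformly bounded and that $w$ and $u$ tend uniformly to zero. Then the states lie in a compact set, $\dot x$ is uniformly bounded, and $z-h(x)\to0$ uniformly. By the Arzelà–Ascoli theorem, a subsequence of the $x$-components converges uniformly. Passing to the limit in the integral equation shows that the limit solves the unforced reduced system.

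All solutions of that system vanish at time $T_R$. Hence there is $\sigma\in(0,1]$ such that, for every $\varepsilon$,

$$v\le R,\ \ w\le\sigma,\ \ |u|\le\sigma\ \text{ on }[t,t+T_R]\quad\Longrightarrow\quad v(t+T_R)\le\delta.\tag{7}$$

By (6), we can fix $\mu\in(0,\mu_0]$ and $r_0\in(0,\sigma]$ with $\ell_\mu(R,r_0)\le\sigma$ and $\mu T_B(\infty)\le\tau$. Set $\varepsilon^*=\mu/2$. In Steps 3–5 we take $\varepsilon\le\varepsilon^*$, drop the subscript $\mu$, and use the compact sets

$$Q(a,r)=\{(x,z):\ V\le a,\ W\le\ell(a,r)\}.$$

*Step 3: Large states.* For each $r$, choose $R_r>0$ such that $d(\cdot,r)>0$ on $[R_r,\infty)$ and $\int_{R_r}^\infty dv/d(v,r)\le\tau$. We can take $R_{r_0}=R$.

By Lemma 1(a), $Q(a,r)$ is forward invariant for inputs of level $r$ whenever $a\ge R_r$. By (6), any bounded set lies in such a set once $r$, and then $a$, are large enough. Hence solutions exist on $[0,\infty)$, and the quantity $\Delta(r,r,0)$ of Lemma 2 is finite. Lemma 1(b) now gives, for every initial state and every input of level $r$,

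$$s(t)\in Q(R_r,r)\quad\text{for all }t\ge2\tau.\tag{8}$$

By (7) and (8), for inputs of level $r_0$,

$$s(t)\in K_0:=\{V\le\delta,\ W\le\sigma\}\quad\text{for all }t\ge T_R+2\tau.\tag{9}$$

*Step 4: Small states.* The lag need not vanish at $v=r=0$, so we control $z$ through $U(z)=W(0,z)$. This function is positive definite and radially unbounded.

Fix $\theta>0$. Assumption 3 gives $\nabla U(z)^\top g(0,z,0)\le-B(U(z))$. By continuity and compactness, for every sufficiently small $\eta\in(0,\min\{\theta,\delta\})$,

$$s\in K_0,\ \ V\le\eta,\ \ |u|\le\eta,\ \ U\ge\theta\quad\Longrightarrow\quad\dot U\le-\frac{B(U)}{2\varepsilon}\le-\frac{B(U)}{\mu}.\tag{10}$$

Choose $r\in(0,\min\{r_0,\eta\}]$ with $d(\eta,r)>0$. Then $Q(\eta,r)\cap\{U\le\theta\}$ is a neighborhood of the origin contained in $K_0$. By Lemma 1(a) and (10), it is forward invariant for inputs of level $r$. These neighborhoods shrink to the origin as $\theta\to0$. With Step 3, this proves condition (i) of Lemma 2.

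Next let $K\subset K_0$ be a compact neighborhood of the origin, on which $V,W,U$ have maxima $\bar v,\bar w,\bar U$. Put

$$\Theta(K)=\int_0^{\bar v}\frac{dv}{d(v,0)}+\mu T_B(\bar w)+\mu T_B(\bar U)\le3\tau.$$

Given $\theta$, take $\eta<\bar v$ satisfying (10). By lower semicontinuity, $d(\cdot,r)$ is bounded below on $[\eta,\bar v]$ by a positive constant for all small $r$. Dominated convergence then gives $r\in(0,\eta]$ with

$$\int_\eta^{\bar v}\frac{dv}{d(v,r)}\le\int_0^{\bar v}\frac{dv}{d(v,0)}.$$

Apply Lemma 1(b), and then (10). For inputs of this level $r$,

$$s(t)\in K\ \ \forall t\ge t_0\quad\Longrightarrow\quad V(x(t))\le\theta,\ \ U(z(t))\le\theta\ \ \forall t\ge t_0+\Theta(K).\tag{11}$$

*Step 5: The uniform estimate.* Put $T_0=T_R+5\tau<T$. Condition (ii) of Lemma 2 follows from (8), (9), and (11) with $K=K_0$.

Given $t>0$, choose $K$ so small that $\Theta(K)\le t$. By (i), solutions with sufficiently small initial states and inputs remain in $K$. So (11) with $t_0=0$ gives (iii), and Lemma 2 applies.

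The map $(x,z)\mapsto(x,z-h(x))$ is a homeomorphism of $\mathbb R^{n+m}$ fixing the origin. It therefore preserves (i)–(iii).

*Step 6: The limit of $T_\varepsilon$.* We have shown that $\limsup_{\varepsilon\to0}T_\varepsilon\le T_R$. Assume forward uniqueness and fix $t<T_R$. Some unforced reduced solution $\bar x$ has $\bar x(t)\ne0$.

Start (1) at $(\bar x(0),h(\bar x(0)))$ with $u=0$, and put $a=\max\{R,V(\bar x(0))\}$. For $2\varepsilon\le\mu_0$, Step 1 and Lemma 1(a) give $v\le a$ and $w\le\ell_{2\varepsilon}(a,0)$. The last quantity tends to zero by (6). The compactness property and uniqueness imply $x(t)\to\bar x(t)$. Hence $T_\varepsilon>t$ for all small $\varepsilon$. $\blacksquare$

**Remark 1.** The threshold $\varepsilon^*$ above comes from a compactness argument. There is an explicit settling estimate when the test holds at a value $\mu$ with $\ell_\mu(0,0)=0$ and $d_\mu(\cdot,0)>0$ on $(0,\infty)$. Letting $\eta\to0$ in Lemma 1(b) gives

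$$T_\varepsilon\le\int_0^\infty\frac{dv}{d_\mu(v,0)}+\mu T_B(\infty)\qquad\text{for }\varepsilon\le\mu/2.\qquad\square$$

For the converse, we need systems along which $V$ and $W$ follow prescribed dynamics. The difficulty is that $I_2$ is produced only by the motion of $x$, and that $f,g,V,W$ may not depend on $\varepsilon$. The next lemma uses two auxiliary phases that lock at a difference equal to $\varepsilon$.

**Lemma 3.** Let $\phi_1,\phi_2$ be monotone bounds and let $\rho_R,\rho_B\in\mathcal K_\infty$. Consider sets $K_j$ and continuous functions $\pi_j(v,w,r)$ of one of two kinds:

- (A) the single set $K_1=[1,\infty)^2$, with $\pi_1=\phi_2$;
- (B) a sequence $K_j=[\underline v_j,\bar v_j]\times[\underline w_j,\bar w_j]\subset(0,1]^2$ with $\bar v_j\to0$ and $\bar w_{j+1}<\underline w_j/16$, with $0\le\pi_j\le\min\{\phi_2,w^{b_1/2}\}$.

There is a system (1) with $n=m=3$, scalar input and $h\equiv0$ that satisfies Assumptions 1–4, satisfies $W(0,z)\le W(x,z)\le2W(0,z)$, and has the following property. For all $\varepsilon\in(0,1]$, $r\ge0$ and $j$, every solution in $K_j$ of

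$$\dot v=-[A(v)-\rho_R(r)-\phi_1(v,w,r)]_+,\qquad\dot w=-\tfrac1\varepsilon[B(w)-\rho_B(r)]_++\pi_j(v,w,r)\tag{12}$$

is the image under $(V,W)$ of a solution of (1) with $u\equiv r$. $\square$

**Theorem 2.** Let data with monotone bounds fail the test. Then some system satisfying Assumptions 1–4 with these data is not FxT ISS for any $\varepsilon\in(0,1]$. It can be chosen with $n=m=3$, scalar input and $h\equiv0$, and so that it also satisfies Assumptions 1–3 of [6]. $\square$

*Proof.* We use the systems of Lemma 3, which meet the assumptions of [6] because $h\equiv0$ and $W(0,z)\le W\le2W(0,z)$.

Call $[\underline v,\bar v]\subset(0,\infty)$ *$M$-slow* for $(\mu,r)$ if one of the following holds:

- $\underline v=\bar v$ and $d_\mu(\bar v,r)\le0$;
- $d_\mu(\cdot,r)>0$ on the interval and $\int_{\underline v}^{\bar v}dv/d_\mu(v,r)>M$.

If (T2) fails, then for every $M$ there are $M$-slow intervals for $(\mu,0)$ arbitrarily close to $0$. If (T3) fails at $r$, there are such intervals for $(\mu,r)$ arbitrarily far out.

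Let an $M$-slow interval be given on which $\ell=\ell_\mu(\cdot,r)$ is finite and positive. Consider (12) with an input $r'\ge r$, and suppose that:

> (∗) For each $a\in[\underline v,\bar v]$ there is a neighborhood of $\ell(a)$ such that $\dot w\ge0$ whenever $v\ge a$ and $w$ lies in that neighborhood.

We claim that some solution from $(\bar v,\ell(\bar v))$ satisfies

$$\underline v\le v\le\bar v,\qquad w\ge\ell(\underline v)\tag{13}$$

until time $M$, or until it escapes to infinity if that happens first.

Indeed, $v$ is nonincreasing. Applying (∗) on $[0,t]$ with $a=v(t)$ gives $w(t)\ge\ell(v(t))$ as long as $v(t)\ge\underline v$. For a nondegenerate interval, it follows that $\dot v\ge-d_\mu(v,r)$, so reaching $\underline v$ takes longer than $M$. For a single point, set $v\equiv\bar v$ and solve the second equation of (12). Then (∗) gives $w\ge\ell(\bar v)$, so the first equation holds too. This proves the claim.

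Since the conditions persist when $\mu$ decreases, one of three cases occurs.

*Case 1: (T1) fails for every $\mu>0$.* Use the system of kind (A), and fix $\varepsilon\in(0,1]$ and $\mu\in(0,\varepsilon]$. Suppose $w_1$ belongs to the set in (4) at $(a,r)$. Then, for $w$ near $w_1$ and $v\ge a$,

$$B(w)<\rho_B(r+1)+\varepsilon\phi_2(v,w,r+1).\tag{14}$$

Thus $\dot w\ge0$ there under the input $r+1$.

Choose $(a,r)$ with $\ell_\mu(a,r)=\infty$, and enlarge them so that $a\ge1$ and $\rho_R(r)\ge A(a)$. For arbitrarily large $w_1$, the input $r+1$ then admits a solution with $v\equiv a$ and $w\ge w_1$ throughout its existence. This excludes FxT ISS.

*Case 2: (T1) holds at $\mu_0$, and (T3) fails for all $\mu\in(0,\mu_0]$.* Use the same system. Fix $\varepsilon\in(0,1]$ and put $\mu=\min\{\varepsilon,\mu_0\}$. Take $r$ at which (T3) fails, and enlarge it so that $\ell_\mu(\cdot,r)\ge1$.

For each $M\ge1$ there is an $M$-slow interval in $[M,\infty)$. By (14), condition (∗) holds with $r'=r+1$. By (13), some solution with this fixed input either escapes or has $V\ge M$ at time $M$. Since $M$ is arbitrary, the system is not FxT ISS.

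*Case 3: (T1) holds at $\mu_0$, and (T2) fails for all $\mu\in(0,\mu_0]$.* For these $\mu$ we have $\ell_\mu(v,0)>0$ for all $v>0$, since otherwise $d_\mu(\cdot,0)=A$ near zero.

Put $\underline w_0=1$ and proceed inductively. By (6), choose $\mu_j\in(0,\min\{\mu_0,1/j\}]$ with $\bar w_j:=2\ell_{\mu_j}(1,0)<\underline w_{j-1}/16$. Choose a $j$-slow interval $[\underline v_j,\bar v_j]\subset(0,1/j]$ for $(\mu_j,0)$, and put $\underline w_j=\ell_{\mu_j}(\underline v_j,0)$. Use the system of kind (B) with

$$\pi_j=\min\{\phi_2,w^{b_1/2}\}\cdot\min\{1,[2-2w/\bar w_j]_+\}.$$

Fix $\varepsilon\in(0,1]$. For large $j$ we have $\mu_j<\varepsilon$ and $B(w)<\varepsilon w^{b_1/2}$ on $(0,\bar w_j]$. Let $a\in[\underline v_j,\bar v_j]$ and $w_1=\ell_{\mu_j}(a,0)\in(0,\bar w_j/2]$. Then (4) gives $B(w_1)<\varepsilon\pi_j(a,w_1,0)$. So (∗) holds with $r'=0$.

Also, $w$ cannot exceed $\bar w_j$, because $\pi_j$ vanishes there. The solution in (13) therefore stays in $K_j$ until time $j$. Hence $T_\varepsilon\ge j$ for all large $j$, and the system is not FxT ISS. $\blacksquare$

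We now evaluate the test on the bounds of [6].

**Corollary 1.** Put $\tilde v=v^{a_1/2}+v^{a_2/2}$ and $\tilde w=w^{b_1/2}+w^{b_2/2}$. Let

$$\phi_i=\nu_i\tilde v^2+\omega_i\tilde w^2+\rho_i(r),$$

where $\nu_1,\omega_1,\omega_2\ge0$, $\nu_2>0$ and $\rho_i\in\mathcal K_\infty$. These data pass the test if and only if $\nu_1<\underline k$. $\square$

*Proof.* We have $\tilde w^2\le2B(w)/\underline\kappa$. If $4\mu\omega_2\le\underline\kappa$, every $w$ in the set in (4) satisfies

$$B(w)\le2\mu\nu_2\tilde v^2+2\rho_B(r)+2\mu\rho_2(r).$$

This gives (T1), and

$$d_\mu(v,r)\ge A(v)-(\nu_1+4\mu\omega_1\nu_2/\underline\kappa)\tilde v^2-\rho(r)$$

for some $\rho\in\mathcal K_\infty$. The ratio $A(v)/\tilde v^2$ tends to $k_1$ at zero and to $k_2$ at infinity. So $\nu_1<\underline k$ gives (T2) and (T3) for small $\mu$.

Conversely, $\nu_2>0$ makes the lag positive for $\mu,v>0$. Hence

$$d_\mu(v,0)\le(k_1-\nu_1)v^{a_1}-2\nu_1v^{(a_1+a_2)/2}+(k_2-\nu_1)v^{a_2}.$$

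This is negative near zero if $\nu_1\ge k_1$, and near infinity if $\nu_1\ge k_2$. $\blacksquare$

**Remark 2.** Theorem 1 of [6] allows real coefficients and assumes $\nu_1<\underline k/2$ or $\nu_2<0$. On $z=h(x)$ we have $I_1=0$, and also $I_2=0$ because $W$ is minimal there. This forces $\nu_1,\nu_2\ge0$, so the second alternative never occurs. Since $\nu_2$ and $\omega_i$ may be enlarged, Theorem 1 and Corollary 1 contain that result.

In the numerical example of [6, Sec. III-C], the unforced reduced system is $\dot x=-\lceil x\rfloor^{2/5}-\lceil x\rfloor^{6/5}$. Hence $T_\varepsilon\to5\sqrt2\,\pi/4\approx5.55$. The bound reported there, at $\varepsilon=0.01$, is $18.15$. $\square$

The authors of [6] ask for homogeneity-based characterizations of interconnection conditions. For bounds that are sums of powers, the test gives one, with separate weights at zero and at infinity.

**Corollary 2.** Let $\phi_i=\rho_i(r)+\sum_{(p,q)\in\mathcal E_i}c^i_{pq}v^pw^q$, where $\rho_i\in\mathcal K_\infty$, the sets $\mathcal E_i\subset\mathbb R_{\ge0}^2$ are finite, $c^i_{pq}>0$, and $q>0$ on $\mathcal E_1$. These data pass the test if and only if there are $\lambda_1\ge0$ and $\lambda_2>0$ with

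$$\begin{aligned}p+\lambda_1q&\ge a_1,&p+\lambda_2q&\le a_2&&\text{on }\mathcal E_1,\\ p+\lambda_1q&\ge\lambda_1b_1,&p+\lambda_2q&\le\lambda_2b_2&&\text{on }\mathcal E_2.\end{aligned}\tag{15}$$

*Proof.* Assume (15), and fix $\theta\in(0,1)$ with $\sum_{\mathcal E_1}c^1_{pq}\theta^q<\underline k$.

If $w\ge\max\{1,\theta v^{\lambda_2}\}$, each monomial of $\phi_2$ is at most a constant times $w^{b_2}$. For small $\mu$, this gives $\ell_\mu(v,r)\le\max\{\theta v^{\lambda_2},C_r\}$ with constants $C_r$. Thus (T1) holds. Substituting in (5) bounds $d_\mu(v,r)$ below by a positive multiple of $v^{a_2}$ for large $v$, which gives (T3).

Decrease $\mu$ so that $\ell_\mu(1,0)\le\theta$. If $\lambda_1>0$ and $\theta v^{\lambda_1}\le w\le1$, each monomial of $\phi_2$ is at most a constant times $w^{b_1}$. So, for small $\mu$, we have $\ell_\mu(v,0)\le\theta v^{\lambda_1}$ on $(0,1]$, and this also holds if $\lambda_1=0$. Then $d_\mu(v,0)$ is at least a positive multiple of $v^{a_1}$ there, which gives (T2).

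Conversely, assume the test. If no pair in $\mathcal E_2$ has $q<b_1$, any large $\lambda_1$ works. Otherwise let $\lambda_1$ be the minimum of $p/(b_1-q)$ over such pairs. It satisfies its inequality on $\mathcal E_2$. Using the minimizing pair in (4) gives $\ell_\mu(v,0)\ge\theta v^{\lambda_1}$ on $(0,1]$ for some $\theta>0$. Positivity in (T2) then forces the inequality on $\mathcal E_1$.

By (T1), each pair in $\mathcal E_2$ has $q<b_2$ or equals $(0,b_2)$. Let $\lambda$ be the maximum of $p/(b_2-q)$ over pairs with $q<b_2$, or zero if there are none.

If $\lambda>0$, then $\ell_\mu(v,0)\ge\theta v^\lambda$ for some $\theta>0$ and all large $v$. Positivity in (T3) shows that $\lambda_2=\lambda$ works. If $\lambda=0$, every $\lambda_2>0$ satisfies the inequality on $\mathcal E_2$. In that case (6) and (T3), with $r$ large, force $p<a_2$ on $\mathcal E_1$. So any small $\lambda_2$ works. $\blacksquare$

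### C. A Stylized Example

Put $\Lambda(a)=\min\{a^{1/2},a(1+\ln^2a)\}$ for $a>0$, and $\Lambda(0)=0$. With $y=z-x$, consider

$$\begin{aligned}\dot x&=-\operatorname{sgn}(x)\max\{|x|^{1/2}-|y|^{1/6},\ \Lambda(|x|)\}-x^3-2y^3,\\ \varepsilon\dot z&=-\lceil y\rfloor^{1/2}-y^3+u.\end{aligned}\tag{16}$$

Assumptions 1–3 hold with $h(x)=x$, $V=x^2$, $W=y^2$, $A(v)=2v^{3/4}+2v^2$, $B(w)=w^{3/4}+w^2$, $\rho_R(r)=r$ and $\rho_B(r)=2r^{4/3}$. Writing $|x|=\sqrt v$ and $|y|=\sqrt w$, we may take

$$\phi_1=2|x|\big(|x|^{1/2}-\Lambda(|x|)\big)+4|x||y|^3,\qquad\phi_2=2|y|\big(|x|^{1/2}+|x|^3+2|y|^3\big).$$

For $w\ge v/4$ we have $\phi_2\le20B(w)$. With $\mu=1/40$, it follows that $\ell_\mu(v,r)\le\max\{v/4,B^{-1}(2\rho_B(r))\}$. Whenever the first term is the larger,

$$d_\mu(v,r)\ge2\sqrt v\,\Lambda(\sqrt v)+\tfrac32v^2-r.$$

For small $v$, the first term on the right equals $2v(1+\frac14\ln^2v)$, whose reciprocal is integrable. So the test holds and Theorem 1 applies.

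Now fix any $\varepsilon>0$, let $u=0$, and let $x_0>0$ be small. In the region $\{0<x\le x_0,\ x^3\le y\le x\}$ we have $-4\Lambda(x)\le\dot x\le-\Lambda(x)$. On its two sides,

$$y=x^3\ \Rightarrow\ \dot y\ge x-\tfrac2\varepsilon x^{3/2}>0,\qquad y=x\ \Rightarrow\ \dot y-\dot x\le8\Lambda(x)-\tfrac1\varepsilon x^{1/2}<0.$$

A solution starting in the region with $x=x_0$ therefore remains there until it reaches the origin. This takes at least

$$\frac14\int_0^{x_0}\frac{da}{\Lambda(a)}\sim\frac1{4|\ln x_0|}.$$

A positive definite, locally Lipschitz function $\Psi$ with $\dot\Psi\le-c\Psi^\gamma$, where $c>0$ and $\gamma\in(0,1)$, would bound this time by $O(x_0^{1-\gamma})$. Hence no such function exists for any $\varepsilon$. The proofs of [6, Thm. 1] and [7, Thm. 1] construct one. So neither theorem applies to (16), in the coordinates $(x,z)$ or $(x,y)$, for any choice of subsystem Lyapunov functions.

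## IV. Fixed-Time Feedback Optimization with Plant Disturbances

We revisit the feedback optimization scheme of [6], for a constant cost and a disturbed plant. The plant has control $x$ and disturbance $u$, and the closed loop is

$$\dot z=g(x,z,u),\qquad\dot x=-\varepsilon\mathcal F(\hat P(x,z)),\qquad\mathcal F(a)=\frac a{|a|^{\xi_1}}+\frac a{|a|^{\xi_2}},\tag{17}$$

with $\xi_1\in(0,1)$, $\xi_2<0$ and $\mathcal F(0)=0$. The map $\hat P$ estimates the gradient of the steady-state cost $\Phi$, whose minimizer we place at the origin.

**Assumption 5.** The maps $g$ and $\hat P$ are continuous, and the following hold.

1. There is a globally Lipschitz $\mathcal C^1$ map $h$ with $h(0)=0$ and $g(x,h(x),0)=0$.
2. There are $c_1,c_2,c_3>0$, $\rho_B\in\mathcal K_\infty$ and a $\mathcal C^1$ function $W_0$ with $c_1|y|^2\le W_0(y)\le c_2|y|^2$, $|\nabla W_0(y)|\le c_3|y|$, and
$$\nabla W_0(y)^\top g(x,y+h(x),u)\le-B(W_0(y))+\rho_B(|u|).$$
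3. The cost $\Phi$ is $\kappa$-strongly convex with $L$-Lipschitz gradient. The map $\hat P$ is Lipschitz in $z$, uniformly in $x$, and $\hat P(x,h(x))=\nabla\Phi(x)$. $\square$

**Theorem 3.** Let Assumption 5 hold, with $\xi_1\le2-2b_1$ and $\xi_2\ge2-2b_2$. For every

$$T>T^*:=\frac{\pi}{\kappa(\xi_1-\xi_2)\sin\big(\pi\xi_1/(\xi_1-\xi_2)\big)}$$

there is $\varepsilon^*>0$ such that the systems (17) with $\varepsilon\in(0,\varepsilon^*]$, written in the slow time $\varepsilon t$, are uniformly FxT ISS with time $T$. $\square$

*Proof.* Take $y=z-h(x)$, $V=|x|^2$ and $W=W_0(y)$. Assumptions 1 and 3 follow from items 1 and 2. Along the reduced system $\dot x=-\mathcal F(\nabla\Phi(x))$,

$$\dot V\le-2\kappa\big(L^{-\xi_1}|x|^{2-\xi_1}+\kappa^{-\xi_2}|x|^{2-\xi_2}\big).$$

So Assumption 2 holds with $a_i=1-\xi_i/2$. Below, $C$ denotes constants. By [6, Lemma 2],

$$|\mathcal F(a+b)-\mathcal F(a)|\le C\big(|b|^{1-\xi_1}+|b|^{1-\xi_2}+|a|^{-\xi_2}|b|\big).$$

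Taking $a=\nabla\Phi(x)$ and $b=\hat P(x,z)-a$, we obtain

$$I_1\le C|x|\big(|y|^{1-\xi_1}+|y|^{1-\xi_2}+|x|^{-\xi_2}|y|\big),\qquad I_2\le C|y|\sum_{i=1}^2\big(|x|^{1-\xi_i}+|y|^{1-\xi_i}\big).$$

Each term is bounded by a monomial in $(V,W)$ of total degree $a_1$ or $a_2$, with a positive power of $W$. Since $b_1\le a_1<a_2\le b_2$, condition (15) holds with $\lambda_1=\lambda_2=1$.

Finally, put $S=\sqrt{2\kappa(\Phi(x)-\Phi(0))}$. Strong convexity gives $S\le|\nabla\Phi(x)|$. Hence $\dot S\le-\kappa(S^{1-\xi_1}+S^{1-\xi_2})$ along the reduced system while $S>0$, and

$$T_R\le\frac1\kappa\int_0^\infty\frac{dS}{S^{1-\xi_1}+S^{1-\xi_2}}=T^*.$$

Corollary 2 and Theorem 1 complete the proof. $\blacksquare$

The bound $T^*$ depends only on $\kappa,\xi_1,\xi_2$, and slowing the controller further does not degrade the disturbance gain. Theorem 3 complements [6, Thm. 3], which treats time-varying costs and undisturbed plants.

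## V. Conclusion

Given FxT ISS Lyapunov functions for the reduced and boundary-layer systems, conditions (T1)–(T3) identify exactly which monotone interconnection bounds guarantee FxT ISS under time-scale separation. Bounds that give this guarantee also give estimates uniform in $\varepsilon$, with any time bound above the reduced settling time. Exact tests for more than two time scales, and the rate at which $T_\varepsilon$ approaches $T_R$, are not addressed here.

## VI. Appendix

### A. Proof of Lemma 1

(a) Suppose $(v,w)$ lies in the rectangle at time $t_1$. As long as $v\le a$, the inequality $w>\ell(a)$ implies $\dot w\le0$, so $w\le\ell(a)$ persists. If $v=a$ at such a time, then $D(v,w)\ge d(a)>0$. By continuity, $v$ is strictly decreasing near that time. So $v$ cannot exceed $a$.

(b) Let $t_e\in[0,\infty]$ be the first entry time into $[0,\eta]\times[0,\ell(\eta)]$. By (a), it suffices to bound $t_e$. Split $[0,t_e)$ into

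$$J_1=\{t:\ w\le\ell(v)\},\qquad J_2=\{t:\ w>\ell(v)\}.$$

On $J_1$ we have $v>\eta$ and, almost everywhere, $\dot v\le-d(v)$. For $t_1\in J_1$, part (a) with $a=v(t_1)$ gives $v\le v(t_1)$ at all later times. Thus the restriction of $v$ to $J_1$ is nonincreasing.

Let $t_1\in J_2$ and $w_1=w(t_1)$. Then $w_1>\ell(v(t_1))$, and also $w_1>\ell(\eta)$ because $t_1<t_e$. Put $a=\inf\{a':\ell(a')\ge w_1\}$, which may be infinite. Right-continuity gives $a>\max\{\eta,v(t_1)\}$, and $\ell(a)\ge w_1$ if $a$ is finite.

While $v<a$, we have $\ell(v)<w_1$, so $w\le w_1$ persists. Suppose $v$ reaches $a$ at a first time after $t_1$. Then $a\le\bar v$ and $w\le\ell(a)$ at that time. So $v$ is strictly decreasing nearby, which is a contradiction. Thus the restriction of $w$ to $J_2$ is nonincreasing.

The area formula [17, Sec. 3.3] states that, for $\varphi$ locally Lipschitz, $J$ measurable and $k\ge0$ Borel,

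$$\int_Jk(\varphi(t))|\dot\varphi(t)|\,dt=\int k(a)\,\#\{t\in J:\varphi(t)=a\}\,da.$$

A monotone function takes at most countably many values more than once. Therefore

$$|J_1|\le\int_{J_1}\frac{|\dot v|}{d(v)}\,dt\le\int_\eta^{\bar v}\frac{da}{d(a)},\qquad|J_2|\le\mu\int_{J_2}\frac{|\dot w|}{B(w)}\,dt\le\mu T_B(\bar w).$$

Since $t_e=|J_1|+|J_2|$, the result follows. $\blacksquare$

### B. Proof of Lemma 2

A finite, nonnegative, nondecreasing function that tends to zero at zero has a majorant in $\mathcal K$. So (i) gives $\alpha\in\mathcal K$ with $\Delta(c,r,0)\le\alpha(c)+\alpha(r)$.

Put $c_0=\infty$. By (ii) and (iii), there are $c_1>c_2>\cdots\to0$ such that $\Delta(c_k,r,2^{-k}T_0)\to0$ as $r\to0$, for each $k\ge0$. Define $S(0)=0$ and $S(c_{k+1})=2^{-k}T_0$. Interpolate linearly, and put $S=T_0$ on $[c_1,\infty)$.

Let $\varrho_0(r)$ be the supremum of $|s(t)|$ over all solutions with $|u|_\infty\le r$ and all $t\ge S(|s(0)|)$. For every $N\ge1$,

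$$\varrho_0(r)\le\max\Big\{\alpha(c_N)+\alpha(r),\ \max_{0\le k<N}\Delta(c_k,r,2^{-k}T_0)\Big\}.$$

Hence $\varrho_0$ is finite and tends to zero at zero. Let $\varrho_1\in\mathcal K$ majorize it. With $\lambda=T/T_0>1$, set

$$\varrho=\alpha+\varrho_1,\qquad\beta(c,t)=\frac{\alpha(c)}{\lambda-1}\Big[\lambda-\frac t{S(c)}\Big]_+,\qquad\beta(0,t)=0.$$

For $t\le S(c)$ we have $\beta(c,t)\ge\alpha(c)$, and for later times the bound $\varrho_1$ applies. This proves the estimate of Definition 1, with settling time function $\lambda S\le T$. $\blacksquare$

### C. Proof of Lemma 3

*The functions $V$ and $U$.* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and write $x=(x_1,\xi)$ and $z=(z_1,\zeta)$. Fix $q>1$ with $\gamma:=1-1/q<\min\{a_1,b_1/2\}$, and define

$$N(x)=\big(x_1^4+[\,|\xi|^2-x_1^2]_+^2\big)^{q/4},\qquad V=N(x),\qquad U=N(z).$$

The function $N$ is $\mathcal C^1$, positive definite, homogeneous of degree $q$, and invariant under rotations of $\xi$. It equals $|x_1|^q$ on the cone $\mathcal C=\{|\xi|<|x_1|\}$ and is at most $|\xi|^q$ elsewhere.

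Put $E=\nabla N/|\nabla N|^2$ away from the origin. Euler's identity gives $|E|\le CN^{-\gamma}$. On $\mathcal C$, the vector $E$ is parallel to the first axis.

*The function $W$.* Let $\vartheta=\arg(\xi\bar\zeta)$ and $\mathcal T=\{|\xi|=|\zeta|=1,\ 0\le\vartheta\le1\}$. Choose a smooth $P:\mathbb C^2\to[0,3]$, supported in $\{|\xi|,|\zeta|\le2\}$, that equals $1+\vartheta$ on an open neighborhood $\mathcal O$ of $\mathcal T$.

In case (A), put $\underline v_1=\underline w_1=c_1=1$ and $\bar v_1=\bar w_1=\infty$. In case (B), put $c_j=\bar w_j^{\,b_1/4}$. Choose smooth cutoffs with values in $[0,1]$ as follows:

- $\chi_j$ is nondecreasing, vanishes on $[0,\underline v_j/4]$, and equals $1$ on $[\underline v_j/2,\infty)$;
- $\psi_j$ is supported in $[\underline w_j/4,4\bar w_j]$ and equals $1$ on $[\underline w_j/2,2\bar w_j]$.

The supports of the $\psi_j$ are disjoint. Define

$$W=U+\sum_jW_j,\qquad W_j=c_j\lambda_j\,\chi_j(V)\,\psi_j(U)\,P(\xi/\lambda_j,\zeta/\lambda_j).$$

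Choose $\lambda_j>0$ so small that $x,z\in\mathcal C$ on the support of $W_j$, and

$$W_j\le\underline w_j/4,\qquad3c_j\lambda_j|\psi_j'|\le\tfrac12,\qquad|\nabla W_j|\le c_j(1+\sup|\nabla P|).$$

The last condition can be met because $\chi_j(V)$ and $\psi_j(U)$ have bounded gradients.

In case (B), the $W_j$ have disjoint supports and their $\mathcal C^1$ norms tend to zero. So $W$ is $\mathcal C^1$ in both cases. Also $U\le W\le2U$ and $W(0,z)=U$. Since $E$ has no complex component on $\mathcal C$, we have, for $x\ne0$ and $z\ne0$ respectively,

$$\frac{\partial W}{\partial x}E(x)=\sum_jc_j\lambda_j\chi_j'\psi_jP\ge0,\qquad H:=\frac{\partial W}{\partial z}E(z)=1+\sum_jc_j\lambda_j\chi_j\psi_j'P\ge\tfrac12.\tag{18}$$

*The vector fields.* On the disjoint open sets

$$G_j=\{\underline v_j/2<V<2\bar v_j,\ \ \underline w_j/2<U<2\bar w_j,\ \ (\xi,\zeta)/\lambda_j\in\mathcal O\}$$

we have $W=U+c_j\lambda_j(1+\vartheta)$ and $H=1$.

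The closed set $Z_j=\{(V,W)\in K_j,\ (\xi,\zeta)/\lambda_j\in\mathcal T\}$ lies in $G_j$. Indeed, on $Z_j$ we have $\underline w_j/2\le U\le\bar w_j$. So only $W_j$ contributes to $W$, and $U\ge W-\underline w_j/4\ge3\underline w_j/4$.

Choose continuous $\Gamma_j:\mathbb R^6\to[0,1]$, equal to $1$ on $Z_j$ and supported in $G_j$. With $\phi_1$ and $\pi_j$ evaluated at $(V,W,|u|)$, put

$$\Gamma=\sum_j\Gamma_j,\qquad\Pi=\sum_j\Gamma_j\pi_j,\qquad\Omega=\sum_j\frac{\Gamma_j\pi_j}{c_j\lambda_j},$$

$$\begin{aligned}f&=-[A(V)-\rho_R(|u|)-\Gamma\phi_1]_+\,E(x)+(0,\ \mathrm i\Omega\xi),\\ g&=\frac{\vartheta\Pi-[B(W)-\rho_B(|u|)]_+}{H}\,E(z)+(0,\ \mathrm i\vartheta\Omega\zeta).\end{aligned}$$

Terms containing $E(0)$ are set to zero, and so are terms containing $\vartheta$ outside the sets $G_j$.

These fields are continuous. The bracketed terms contribute at most $CA(V)V^{-\gamma}$ and $CB(W)W^{-\gamma}$, which tend to zero as $x\to0$ and $z\to0$ respectively. The sums are locally finite, except at the origin in case (B). In that case we have on $G_j$

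$$|\vartheta|\le2,\qquad|\Omega\xi|+|\Omega\zeta|\le C\bar w_j^{\,b_1/4},\qquad|\Pi E(z)|\le C\bar w_j^{\,b_1/2-\gamma},$$

with $C$ independent of $j$ and $u$. The last two bounds tend to zero.

*The assumptions.* On $G_j$, rotating $\xi$ at unit angular speed changes $W$ at rate $c_j\lambda_j$. Rotating $\zeta$ changes it at rate $-c_j\lambda_j$. Together with (18), this gives

$$\frac{\partial V}{\partial x}f=-[A-\rho_R-\Gamma\phi_1]_+,\qquad\frac{\partial W}{\partial z}g=-[B-\rho_B]_+,\qquad I_2\le\Pi\le\phi_2.$$

Since $\Gamma=0$ at $z=0$, the first identity gives Assumption 2 and $I_1\le\phi_1$. The second gives Assumption 3 and shows that $g(x,z,0)\ne0$ for $z\ne0$. As $g(x,0,0)=0$, Assumption 1 holds with $h\equiv0$.

*Lifting solutions.* Let $(v,w)$ solve (12) in $K_j$. Take $\varphi$ with $\dot\varphi=\pi_j(v,w,r)/(c_j\lambda_j)$, and set

$$x_1=v^{1/q},\qquad\xi=\lambda_je^{\mathrm i(\varphi+\varepsilon)},\qquad z_1=\big(w-c_j\lambda_j(1+\varepsilon)\big)^{1/q},\qquad\zeta=\lambda_je^{\mathrm i\varphi}.$$

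This curve lies in $Z_j$, with $V=v$, $W=w$, $\vartheta=\varepsilon$, $\Gamma=H=1$ and $\Omega=\dot\varphi$. Hence $\dot\xi=\mathrm i\Omega\xi$ and $\varepsilon\dot\zeta=\mathrm i\vartheta\Omega\zeta$, as required. The equations for $x_1$ and $z_1$ are exactly (12). So the curve solves (1) with $u\equiv r$. $\blacksquare$
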